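# The limits of linear-time covariate adjustment in ancestral graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Van der Zander and Liśkiewicz find minimal adjustment sets in a maximal ancestral graph (MAG) in linear time, provided the graph is known to be adjustment amenable. We show how far this proviso can be removed in the absence of selection bias. We prove unconditional lower bounds for randomized algorithms that inspect the graph by *scans*, that is, Bayes-Ball-type searches and neighbor counts. Testing amenability on $n$ nodes requires $n^{1-o(1)}$ scans, even for one exposure. Yet for one exposure a minimal adjustment set can be found, or shown not to exist, in any MAG with $O(1)$ scans and in linear time. For $k$ exposures, $O(k)$ scans suffice and $\Omega(k/\log k)$ are necessary. For unrestricted algorithms, adjustment with arbitrarily many exposures is equivalent under linear-time reductions to a set containment problem that includes detecting a dominated vertex. The linear time bound for one exposure extends to partial ancestral graphs.

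## 1 INTRODUCTION

Covariate adjustment is a standard way to estimate the effect of exposures $\mathbf X$ on outcomes $\mathbf Y$ from observational data. In a directed acyclic graph (DAG), choosing the covariates reduces to finding a separator [17]. Van der Zander and Liśkiewicz [16] showed that a constant number of searches in the style of Bayes-Ball [13] produce a minimal separator. This gives minimal adjustment sets in time $O(n+m)$ for $n$ nodes and $m$ edges.

When hidden confounders cannot be excluded, one uses a maximal ancestral graph (MAG) [11], or a partial ancestral graph (PAG), which describes an equivalence class of MAGs. In these graphs an edge $X\to D$ may conceal a common cause of its endpoints unless it is *visible* [19]. Adjustment then requires the graph to be *amenable*: every proper causal path from $\mathbf X$ to $\mathbf Y$ must begin with a visible edge. This paper is about the cost of that requirement.

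### 1.1 The cost of amenability

The linear bound for MAGs in [16, Corollary 6.3] assumes amenability. As noted there, the available test [17] takes time $O(d(n+m))$ when $\mathbf X$ has $d$ children. The reason is that visibility of $X\to D$ depends on paths through the parents of $D$, so each child gets its own search. The whole procedure can thus take cubic time for a single exposure. We know of no better published bound, and of no lower bound.

The closest work on the limits of such methods is by Wienöbst, Weichwald and Henckel [18]. They formalize Bayes-Ball-type searches in the CIfly framework and show that moralization and latent projection are equivalent to Boolean matrix multiplication. Those results concern intermediate constructions, which an algorithm may avoid. Ours concern the decision problems themselves.

We also use two benchmark problems of Kratsch and Spinrad [7]. A vertex of an undirected graph is *simplicial* if its neighbors form a clique. It is *dominated* if its closed neighborhood is contained in that of another vertex. For detecting either kind, a recent study [9] reports no algorithm faster than matrix multiplication, whose exponent we denote by $\omega$.

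### 1.2 Our contribution

Let $k=|\mathbf X|$. Throughout, there is no selection bias, and edges do not come with visibility labels. A *scan*, defined in Section 5, is one reachability search with arbitrary passing rules or one simultaneous count of neighbors.

1. **Amenability needs almost one scan per child.** Even for $k=1$, testing it in a MAG requires $n/2^{O(\sqrt{\log n})}$ scans. For unrestricted algorithms, with time measured in $n$, it is at least as hard as detecting a simplicial vertex (Theorem 5.5).
2. **Adjustment can bypass that test.** A minimal adjustment set can be found, or shown not to exist, in time $O(k(n+m))$ in every MAG and PAG (Propositions 4.1 and 6.2). This is linear for any fixed number of exposures.
3. **The dependence on $k$ is necessary for scans.** In MAGs, $O(k)$ scans suffice and $\Omega(k/\log k)$ are needed (Theorem 5.3).
4. **The general case is a set containment problem.** With $k$ unrestricted, adjustment in MAGs and this problem reduce to each other in linear time (Theorem 4.2). Removing the proviso of [16] altogether would detect dominated vertices in linear time.

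Items 1 and 2 show that, for one exposure, the adjustment criterion is much easier to decide by scans than one of its own conditions.

Several hypotheses of fine-grained complexity have recently been refuted (see, e.g., [1]), and none of our theorems assumes one. The scan bounds use communication complexity, as was done for symbolic graph algorithms in [3]. Item 1 uses Ruzsa–Szemerédi graphs [12], an established tool for streaming lower bounds [5].

Section 2 collects definitions and known results. Section 3 characterizes visibility, and Section 4 derives the algorithm and the equivalence. Section 5 proves the lower bounds, and Section 6 treats PAGs.

## 2 PRELIMINARIES

Until Section 6, graphs have edges $\to$ and $\leftrightarrow$, with at most one edge per pair of nodes, and are given by adjacency lists. We write $Pa$, $Sp$ and $Ne$ for parents, spouses (nodes joined by $\leftrightarrow$) and all neighbors. The sets $An(\mathbf W)$ and $De(\mathbf W)$ of ancestors and descendants include $\mathbf W$. The notation $W\ast\!\!\to V$ stands for any edge with an arrowhead at $V$.

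A graph is *ancestral* if $W\ast\!\!\to V$ implies $V\notin An(W)$. An internal node of a path is a *collider* if both of its path edges have an arrowhead at it. A *collider path* has only colliders as internal nodes. It is *inducing* if each of them is an ancestor of an endpoint. A *MAG* is an ancestral graph with no inducing path between non-adjacent nodes. Every DAG is a MAG.

We use m-separation in the following form [11]. The *augmented graph* joins two nodes if a collider path connects them. In an ancestral graph, $\mathbf Z$ *separates* $\mathbf X$ and $\mathbf Y$ iff $\mathbf Z$ meets every path between them in the augmented graph of the subgraph induced by $An(\mathbf X\cup\mathbf Y\cup\mathbf Z)$.

**Definition 2.1** (Visible edge [19]). An edge $X\to D$ is *visible* if there is a path
$$W\ast\!\!\to V_1\leftrightarrow\cdots\leftrightarrow V_r=X,\qquad r\ge1,$$
with $V_1,\dots,V_r\in Pa(D)$ and $W\notin Ne(D)\cup\{D\}$. We call such a path a *witness*.

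Fix a MAG $\mathcal M$ and disjoint non-empty sets $\mathbf X,\mathbf Y$. A *proper causal path* is a directed path from $\mathbf X$ to $\mathbf Y$ with only its first node in $\mathbf X$. Let $PCP$ be the set of nodes outside $\mathbf X$ on such paths.

A *first edge* is an edge $X\to D$ with $X\in\mathbf X$ and $D\in PCP$. The MAG is *amenable* if all first edges are visible. Deleting the first edges gives the *proper back-door graph* $\mathcal M^{pbd}$, which is ancestral. A set $\mathbf Z$ disjoint from $\mathbf X\cup\mathbf Y$ satisfies the *constructive back-door criterion* (CBC) if it avoids $De(PCP)$ and separates $\mathbf X$ and $\mathbf Y$ in $\mathcal M^{pbd}$.

An *adjustment set* for $\mathcal M$ is a set for which the adjustment formula is valid in every DAG, possibly with hidden variables, that $\mathcal M$ represents.

**Theorem 2.2** ([10, 17]). *$\mathbf Z$ is an adjustment set iff $\mathcal M$ is amenable and $\mathbf Z$ satisfies the CBC.*

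As in [16], we allow constraints $\mathbf I\subseteq\mathbf Z\subseteq\mathbf R$, where $\mathbf R$ avoids $\mathbf X\cup\mathbf Y$. *Minimal* means inclusion-minimal among the valid sets that contain $\mathbf I$.

**Theorem 2.3** ([16]). *In an ancestral graph,* FINDMINSEP *returns a minimal separator between $\mathbf I$ and $\mathbf R$, or $\bot$ if none exists, in time $O(n+m)$. Whether a given set is a separator, or a minimal one, can be tested in the same time.*

These algorithms access the graph through a constant number of reachability searches.

## 3 VISIBILITY AS SET CONTAINMENT

The idea is to check the two conditions of Theorem 2.2 in reverse order. If no set satisfies the CBC, amenability is irrelevant. If some set does, the searches for the different children of an exposure can be replaced by a single one.

Let $\mathbf A=An(\mathbf X\cup\mathbf Y)$ in $\mathcal M$. A *district* is a connected component of the graph formed by $\mathbf A$ and the bidirected edges within it. For $X\in\mathbf X$, let $\Delta(X)$ be its district, and put
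$$S(X)=\Delta(X)\cup Pa(\Delta(X))\cup Sp(\Delta(X)).$$
Parents and spouses are taken in all of $\mathcal M$, so $S(X)$ may contain nodes outside $\mathbf A$.

**Lemma 3.1.** *If some set $\mathbf Z$ satisfies the CBC, then $\Delta(X)\cap PCP=\emptyset$ for all $X\in\mathbf X$.*

*Proof.* A shortest directed path from a node to $\mathbf X\cup\mathbf Y$ uses no edge out of $\mathbf X$. Hence $\mathbf A$ is also the set of ancestors of $\mathbf X\cup\mathbf Y$ in $\mathcal M^{pbd}$.

Suppose $D\in\Delta(X)\cap PCP$. A bidirected path from $X$ to $D$ inside $\mathbf A$ is a collider path of $\mathcal M^{pbd}$. So $X$ and $D$ are adjacent in the augmented graph that defines separation by $\mathbf Z$. There is also a directed path from $D$ to $\mathbf Y$ inside $PCP$, possibly of length zero. It lies in $\mathcal M^{pbd}$ and avoids $\mathbf Z$. Thus $\mathbf Z$ does not separate $\mathbf X$ and $\mathbf Y$, a contradiction. □

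**Lemma 3.2.** *If some set satisfies the CBC, then a first edge $X\to D$ is invisible iff $S(X)\subseteq Ne(D)$.*

*Proof.* (⇐) Suppose the edge has a witness. Since $Pa(D)\subseteq\mathbf A$, its nodes $V_1,\dots,V_r$ lie in $\Delta(X)$. Its start node therefore lies in $S(X)\setminus Ne(D)$.

(⇒) Let the edge be invisible. We show that every $V\in\Delta(X)$ is a parent of $D$, by induction on the length of a shortest bidirected path from $V$ to $X$ in $\Delta(X)$. This holds for $V=X$.

Otherwise let $V\leftrightarrow V'\leftrightarrow\cdots\leftrightarrow X$ be such a path. Its nodes after $V$ are parents of $D$ by induction, and $V\ne D$ by Lemma 3.1. As the path is not a witness, $V$ is adjacent to $D$. An edge $D\to V$ would make $V'$ an ancestor of its spouse $V$. An edge $D\leftrightarrow V$ would put $D$ into $\Delta(X)$, contrary to Lemma 3.1. Hence $V\to D$.

Now let $W\notin\Delta(X)$ be a parent or spouse of some $V\in\Delta(X)$. Then $W\neq D$, since $V\to D$. If $W$ were not adjacent to $D$, the edge $W\ast\!\!\to V$ followed by a bidirected path to $X$ in $\Delta(X)$ would be a witness. So $S(X)\subseteq Ne(D)$. □

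For example, take $W\to V\leftrightarrow X\to Y$ with the further edge $V\to Y$. Here $\{V\}$ satisfies the CBC and $S(X)=\{W,V,X\}\not\subseteq Ne(Y)$, so $\{V\}$ is an adjustment set. After adding $W\to Y$, the set $\{W,V\}$ satisfies the CBC. But now $S(X)\subseteq Ne(Y)$, so no adjustment set exists.

## 4 AN ALGORITHM AND AN EQUIVALENCE

Lemma 3.2 leads to the following problem.

> CONTAINMENT. Given subsets $S_1,\dots,S_p,T_1,\dots,T_q$ of $\{1,\dots,u\}$ and a set $\Pi$ of index pairs, decide whether $S_i\subseteq T_j$ for some $(i,j)\in\Pi$.

The size of an instance is $N=p+q+u+|\Pi|+\sum_i|S_i|+\sum_j|T_j|$.

**function** FINDMINADJ($\mathcal M,\mathbf X,\mathbf Y,\mathbf I,\mathbf R$)

1. $\mathbf F:=De(PCP)$
2. **if** $\mathbf I\cap\mathbf F\ne\emptyset$ **then return** $\bot$
3. $\mathbf Z:=$ FINDMINSEP($\mathcal M^{pbd},\mathbf X,\mathbf Y,\mathbf I,\mathbf R\setminus\mathbf F$)
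4. **if** $\mathbf Z=\bot$ **then return** $\bot$
5. **if** $S(X)\subseteq Ne(D)$ for some first edge $X\to D$ **then return** $\bot$
6. **return** $\mathbf Z$

**Proposition 4.1.** *In any MAG,* FINDMINADJ *returns a minimal adjustment set between $\mathbf I$ and $\mathbf R$, or $\bot$ if none exists. It takes linear time plus the time for one* CONTAINMENT *instance with $p\le k$, $q,u\le n$ and $N=O(n+m)$. In particular, it can be implemented within each of the time bounds*
$$O(k(n+m)),\qquad O((n+m)^{3/2}),\qquad n^{\omega+o(1)}.$$
*The same bounds hold for testing whether a given set is a (minimal) adjustment set.*

*Proof.* The algorithm stops before line 5 iff no set between $\mathbf I$ and $\mathbf R$ satisfies the CBC. Otherwise Lemma 3.2 applies, and line 5 returns $\bot$ iff $\mathcal M$ is not amenable. If $\mathcal M$ is amenable, its adjustment sets are exactly the sets satisfying the CBC, so $\mathbf Z$ is a minimal one. To test a given set, replace lines 2–4 by the corresponding tests.

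The set $PCP$ is found by one search forward from $\mathbf X$ and one backward from $\mathbf Y$, neither entering $\mathbf X$. So lines 1–4 take linear time.

For line 5, compute $S(X)$ once per district that meets $\mathbf X$. Districts are disjoint, so this takes linear time in total. Use these sets as the $S_i$, and the neighborhoods of the heads of first edges as the $T_j$. Each first edge gives a pair of $\Pi$, and duplicates are discarded. The instance can be solved in three ways.

- For each $i$, mark $S_i$ and count the marked elements of every $T_j$. This takes time $O(pN)$.
- Do this only for the at most $\sqrt N$ sets $S_i$ with more than $\sqrt N$ elements. Then, for each $j$, mark $T_j$ and look up the elements of each remaining $S_i$ paired with it. This takes time $O(N^{3/2})$.
- Compute all numbers $|S_i\cap T_j|$ by one matrix product. □

The call to CONTAINMENT cannot be replaced by anything easier.

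**Theorem 4.2.** *An instance of* CONTAINMENT *can be transformed in linear time into a MAG with $p+q+u+1$ nodes, $p$ exposures and one outcome that has an adjustment set iff the answer is no. Consequently:*

*(a) For $\beta\ge1$, existence of an adjustment set in a MAG is decidable in time $O((n+m)^\beta)$ iff* CONTAINMENT *is decidable in time $O(N^\beta)$. In that case a dominated vertex can be detected in time $O((n+m)^\beta)$.*

*(b) For $\beta\ge2$, existence is decidable in time $O(n^\beta)$ iff an orthogonal pair between two lists of $n$ vectors from $\{0,1\}^n$ can be detected in time $O(n^\beta)$.*

*Proof.* Take nodes $U_1,\dots,U_u$, exposures $X_1,\dots,X_p$, nodes $D_1,\dots,D_q$ and an outcome $Y$. The edges are
$$U_e\to X_i\ \ (e\in S_i),\qquad U_e\to D_j\ \ (e\in T_j),\qquad X_i\to D_j\ \ ((i,j)\in\Pi),\qquad D_j\to Y.$$
This is a DAG, which we read as a MAG. Its first edges are the edges $X_i\to D_j$.

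In the proper back-door graph the exposures have no children, and all their parents lie in $\mathbf U=\{U_1,\dots,U_u\}$. So $\mathbf U$ separates them from $Y$, and it satisfies the CBC. As there are no bidirected edges, a witness for $X_i\to D_j$ is an edge $U_e\to X_i$ with $e\notin T_j$. The MAG is therefore amenable iff $S_i\not\subseteq T_j$ for all $(i,j)\in\Pi$. Theorem 2.2 gives the first claim.

Together with Proposition 4.1, this proves the equivalence in (a). To detect a dominated vertex, let $S_v=T_v$ be the closed neighborhood of $v$, and let $\Pi$ consist of the ordered pairs of adjacent vertices.

For (b), two vectors are orthogonal iff the support of the first is contained in the zero set of the second. So the vector problem is CONTAINMENT with all pairs allowed. An arbitrary $\Pi$ reduces to this case: for each $i$, add a new element to $S_i$ and to exactly those $T_j$ with $(i,j)\in\Pi$. All these reductions keep the numbers of nodes, sets and elements in $O(n)$ and take time $O(n^2)$. □

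## 5 LOWER BOUNDS

### 5.1 Scans

A *scan algorithm* knows the node set $\mathbf V$ and the sets $\mathbf X,\mathbf Y,\mathbf I,\mathbf R$. It learns about the edges through two operations, each of which counts as one scan. Fix a constant $c\geq3$, and call the elements of $\mathbf V\times\{1,\dots,c\}$ *states*.

- **Search.** The algorithm names start states and a passing rule. For all states $(V,a),(W,b)$ and each type $\to,\leftarrow,\leftrightarrow$, the rule says whether an edge of that type between $V$ and $W$ permits the step from $(V,a)$ to $(W,b)$. The algorithm receives all reachable states.
- **Count.** The algorithm names a node set and a set of edge types. For every node, it receives the number of edges of these types that join the node to that set.

Scans may be chosen adaptively. Computation and memory between scans are unlimited. A randomized algorithm must be correct with probability at least $2/3$ on every MAG, and we count its scans in the worst case.

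Bayes-Ball, ancestor computations and the procedure REACHABLE of [16] are searches. So are CIfly calls [18], for a suitable $c$. Amenability can be tested with $O(d)$ scans: for each child $D$, obtain $Pa(D)$ and $Ne(D)$, and search for witnesses.

**Lemma 5.1.** *Suppose the edges are divided between two players and lie within a set of $s\ge2$ nodes known to both. Then both can learn the result of a scan by exchanging $O(s\log s)$ bits.*

*Proof.* For a count, they exchange their $s$ partial counts.

For a search, they maintain a common set of reached states, initially the start states. In turn, each player closes this set under the steps permitted by their own edges and announces the new states. After two consecutive empty messages the set is closed under all steps, so it is the result of the search. At most $cs$ states are announced, each once, in $O(s)$ messages. □

For $x,y\in\{0,1\}^{t\times t}$, let
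$$\mathrm{TRIBES}_t(x,y)=\bigwedge_{i=1}^t\ \bigvee_{j=1}^t\,(x_{ij}\wedge y_{ij}).$$

**Theorem 5.2** ([6]). *If Alice holds $x$ and Bob holds $y$, every randomized protocol that computes $\mathrm{TRIBES}_t(x,y)$ with error at most $1/3$ exchanges $\Omega(t^2)$ bits, even with shared randomness.*

### 5.2 Adjustment with many exposures

**Theorem 5.3.** *With $k$ exposures,* FINDMINADJ *can be implemented with $O(k)$ scans. For $k\ge2$ and $n\ge3k+1$, every randomized scan algorithm that decides whether a MAG has an adjustment set needs $\Omega(k/\log k)$ scans, even for one outcome.*

*Proof.* Lines 1–4 and the set $\mathbf A$ take $O(1)$ searches, since a passing rule can forbid the first edges once $PCP$ is known. For each exposure $X$, a constant number of searches give its children, $\Delta(X)$ and $S(X)$. One count then gives $|Ne(D)\cap S(X)|$ for all $D$.

For the lower bound, apply Theorem 4.2 with $p=q=u=k$ and
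$$S_i=\{j:x_{ij}=1\},\qquad T_i=\{j:y_{ij}=0\},\qquad \Pi=\{(i,i):1\le i\le k\}.$$
Add isolated nodes to reach $n$ nodes. An adjustment set exists iff $\mathrm{TRIBES}_k(x,y)=1$.

Alice knows the edges into the exposures, and Bob knows all other edges. Using shared random bits, both run the algorithm and answer its scans by Lemma 5.1. An algorithm with $\sigma$ scans thus gives a protocol with $O(\sigma k\log k)$ bits. By Theorem 5.2, $\sigma=\Omega(k/\log k)$. □

For $k=\Theta(n)$ this bound is tight up to a constant factor. There are $O(n/\log n)$ subsets of $\mathbf V$ such that every subset is determined by the sizes of its intersections with them [4]. So $O(n/\log n)$ counts reveal the entire graph. In this range, deciding whether adjustment is possible takes as many scans, up to a constant factor, as learning every edge.

### 5.3 Amenability with one exposure

We now show that amenability is hard in the very setting where adjustment takes $O(1)$ scans.

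Let $H$ be a bipartite graph with sides $\mathbf B,\mathbf C$, and let $\mathbf L_1,\dots,\mathbf L_t\subseteq\mathbf B\cup\mathbf C$. The graph $\mathcal M(H,\mathbf L)$ has the nodes $\mathbf B\cup\mathbf C\cup\{X,W,D_1,\dots,D_t,Y\}$ and the following edges:

- $X\leftrightarrow B$ for all $B\in\mathbf B$, and $W\leftrightarrow C$ for all $C\in\mathbf C$;
- $B\leftrightarrow C$ for every edge $BC$ of $H$;
- $V\to D_i$ for $V\in\mathbf L_i$, and $V\leftrightarrow D_i$ for all other $V\in\mathbf B\cup\mathbf C$;
- $X\to D_i\to Y$ for all $i$, and $D_i\leftrightarrow D_j$ for all $i\ne j$.

**Lemma 5.4.** *$\mathcal M(H,\mathbf L)$ is a MAG. It is amenable for $(X,Y)$ iff every $\mathbf L_i$ contains both ends of an edge of $H$.*

*Proof.* Consider the three layers $\mathbf B\cup\mathbf C\cup\{X,W\}$, $\{D_1,\dots,D_t\}$ and $\{Y\}$. Every directed edge leads from one layer to the next. So the nodes of the first layer have no proper ancestors, and the proper ancestors of $D_i$ are its parents. Since $Y$ has no spouses, the graph is ancestral.

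For maximality, we exclude an inducing path for each kind of non-adjacent pair.

- Both nodes are in the first layer. Then no third node is an ancestor of either.
- The nodes are $W$ and $D_i$. The node next to $D_i$ on an inducing path would be a proper ancestor of $D_i$. It would thus be a parent of $D_i$, and not a collider.
- One node is $Y$. The node next to $Y$ is a parent of $Y$, and not a collider.

The first edges are the edges $X\to D_i$. The only other node not adjacent to $D_i$ is $W$. A witness for $X\to D_i$ is therefore a bidirected path from $W$ to $X$ whose internal nodes lie in $\mathbf L_i$. Its first internal node is in $\mathbf C$ and its last is in $\mathbf B$, so it uses an edge of $H$ inside $\mathbf L_i$. Conversely, such an edge $BC$ gives the witness $W\leftrightarrow C\leftrightarrow B\leftrightarrow X$. □

**Theorem 5.5.** *Consider testing amenability in MAGs with $n$ nodes, one exposure and one outcome.*

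*(a) Every randomized scan algorithm needs $n/2^{O(\sqrt{\log n})}$ scans.*

*(b) If any algorithm solves the problem in time $O(n^\beta)$, with $\beta\ge2$, then a simplicial vertex in an $n$-vertex graph can be detected in time $O(n^\beta)$.*

*Proof.* (a) Placing the $t$ rows of a TRIBES instance on disjoint node sets would take about $t^2$ nodes, and Lemma 5.1 would give nothing. We instead let the rows share nodes without interfering, by the construction of Ruzsa and Szemerédi [12].

Let $h=\lfloor(n-3)/6\rfloor$. By Behrend's theorem [2], there is a set $\{a_1,\dots,a_t\}\subseteq\{1,\dots,h\}$ of size $t=h/2^{O(\sqrt{\log h})}$ in which $a+a'=2a''$ implies $a=a'=a''$. Take $\mathbf B=\{B_1,\dots,B_{2h}\}$ and $\mathbf C=\{C_1,\dots,C_{3h}\}$. For $1\le i,j\le t$, define the pair
$$e_{ij}=\{B_{i+a_j},\,C_{i+2a_j}\}.$$

Suppose that $e_{i'j'}$ shares its $\mathbf B$-end with $e_{ij}$ and its $\mathbf C$-end with $e_{il}$. Then
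$$i'+a_{j'}=i+a_j\qquad\text{and}\qquad i'+2a_{j'}=i+2a_l.$$
Subtracting gives $a_{j'}+a_j=2a_l$. Hence $j'=j=l$, and then $i'=i$.

Let $H$ consist of the pairs $e_{ij}$ with $x_{ij}=1$. For each $i$, let $\mathbf L_i$ be the union of the pairs $e_{ij}$ with $y_{ij}=1$. By the preceding paragraph, the only pairs contained in $\mathbf L_i$ are those from which it was formed. So $\mathbf L_i$ contains an edge of $H$ iff $x_{ij}=y_{ij}=1$ for some $j$. By Lemma 5.4, $\mathcal M(H,\mathbf L)$ is amenable iff $\mathrm{TRIBES}_t(x,y)=1$.

This MAG has $5h+t+3\le n$ nodes, and we pad it with isolated nodes. Alice knows the edges between $\mathbf B$ and $\mathbf C$, and Bob knows all others. By Lemma 5.1 and Theorem 5.2, the number of scans is
$$\Omega\!\left(\frac{t^2}{n\log n}\right)=\frac{n}{2^{O(\sqrt{\log n})}}.$$

(b) Given an undirected graph $G$, take copies $B_v,C_v$ of each vertex $v$. Put $B_vC_w$ into $H$ iff $v\neq w$ and $v,w$ are not adjacent in $G$. For each vertex $i$, let $\mathbf L_i$ consist of both copies of all its neighbors. Then $\mathbf L_i$ contains an edge of $H$ iff $i$ is not simplicial. So $\mathcal M(H,\mathbf L)$ is amenable iff $G$ has no simplicial vertex. The MAG has $3n+3$ nodes and is built in time $O(n^2)$. □

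Since $d\le n$, part (a) rules out a test with $O(d^{1-\varepsilon})$ scans for any $\varepsilon>0$. The separation also holds in the ordinary two-party model, where the edges are divided between the players. For one exposure, a minimal adjustment set can be found with $O(n\log n)$ bits, while amenability requires $n^{2-o(1)}$ bits. Part (a) therefore remains true if one adds any primitive that two players can evaluate with $n^{1+o(1)}$ bits.

## 6 APPLICATION TO PARTIAL ANCESTRAL GRAPHS

A PAG $\mathcal P$ represents a Markov equivalence class of MAGs, its *members*. It shows the edge marks common to all members and has a circle $\circ$ in place of every other mark. An adjustment set for $\mathcal P$ is one that is valid in all members.

A path is *possibly causal* if no edge on it has an arrowhead pointing back toward its start. Its last node is then a *possible descendant* of its first. Visibility is defined as before, using the marks shown in $\mathcal P$. The PAG is *amenable* if every proper possibly causal path from $\mathbf X$ to $\mathbf Y$ begins with a visible edge. In that case all members are amenable. Let $\mathbf F_{\mathcal P}$ consist of the possible descendants of the nodes outside $\mathbf X$ on these paths.

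We use the following published facts.

- **(P1)** The edges with two circles form a chordal graph. Orienting it acyclically without unshielded colliders, and turning all other circles into tails, gives a member [8, 20].
- **(P2)** If $A\ast\!\!\to B$ and an edge between $B$ and $C$ has a circle at $B$, then $A\ast\!\!\to C$ [20].
- **(P3)** If there is a possibly causal path from $A$ to $B$, then no edge between $A$ and $B$ has an arrowhead at $A$ [8].
- **(P4)** Two members have the same unshielded colliders. If a path is discriminating for a node in both, they agree on whether that node is a collider on it [14].
- **(P5)** $\mathbf Z$ is an adjustment set for $\mathcal P$ iff $\mathcal P$ is amenable, $\mathbf Z$ avoids $\mathbf F_{\mathcal P}$, and $\mathbf Z$ is an adjustment set in at least one member [10, Theorem 5 and Lemma 10].

Here a path $W,V_1,\dots,V_i,D$ with non-adjacent ends is *unshielded* if $i=1$. It is *discriminating* for $V_i$ if $i\geq2$ and $V_1,\dots,V_{i-1}$ are colliders on it and parents of $D$.

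For $X\in\mathbf X$, run maximum cardinality search [15] on the chordal graph of (P1), starting at $X$, and orient its edges from earlier to later nodes. By (P1), this gives in linear time a member $\mathcal M_X$ with no new arrowhead at $X$ and no new bidirected edge.

The next lemma is essentially the argument of Perković et al. [10, Lemma 49]. We include a proof because we need a member that depends only on $X$.

**Lemma 6.1.** *If $\mathcal P$ is not amenable, then for some $X\in\mathbf X$ the MAG $\mathcal M_X$ has an invisible first edge out of $X$.*

*Proof.* We first show that an edge $X\to D$ that is visible in $\mathcal M_X$ is also directed and visible in $\mathcal P$. Take a shortest witness $W,V_1,\dots,V_r=X$. Its bidirected edges and its arrowhead at $X$ appear in $\mathcal P$.

Suppose its first edge has a circle at $V_1$ in $\mathcal P$. Then $r\ge2$, the edge is $W\to V_1$ in $\mathcal M_X$, and (P2) gives $V_2\ast\!\!\to W$. As $V_2$ is not an ancestor of its spouse $V_1$, we have $V_2\leftrightarrow W$ in $\mathcal M_X$. This gives a shorter witness, a contradiction.

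So the arrowheads of the witness at $V_1,\dots,V_r$ occur in every member. Applying (P4) to $W,V_1,\dots,V_i,D$ for $i=1,\dots,r$ in turn shows that $V_i\to D$ in every member. Hence the path is a witness in $\mathcal P$.

Now let $X=Q_0,Q_1,\dots,Q_s$ be a shortest proper possibly causal path from $\mathbf X$ to $\mathbf Y$ that does not begin with a visible edge. In $\mathcal M_X$ it begins with $X\to Q_1$, which is invisible by the above. It remains to show that the path is directed in $\mathcal M_X$.

If it is not, take the least $i\geq1$ with $Q_i\leftarrow Q_{i+1}$. This edge has two circles in $\mathcal P$, so $Q_{i-1}$ and $Q_{i+1}$ are adjacent by (P4). By (P3), skipping $Q_i$ leaves a possibly causal path. Minimality then forces that $i=1$ and that $X\to Q_2$ is visible in $\mathcal P$, say with witness $W,V_1,\dots,V_r=X$.

By (P2), each $V_j$ is adjacent to $Q_1$. In $\mathcal M_X$, the path $V_j\to Q_2\to Q_1$ forces $V_j\to Q_1$. Also $W\ne Q_1$, since $W$ is not adjacent to $Q_2$.

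If $W$ were adjacent to $Q_1$, then $W\ast\!\!\to V_1\to Q_1$ would force $W\ast\!\!\to Q_1$ in $\mathcal M_X$. The unshielded collider $W\ast\!\!\to Q_1\leftarrow Q_2$ would contradict the circle at $Q_1$. So $W$ is not adjacent to $Q_1$, and we have a witness for $X\to Q_1$ in $\mathcal M_X$. This is a contradiction. □

**Proposition 6.2.** *In any PAG, a minimal adjustment set between $\mathbf I$ and $\mathbf R$ can be found, or shown not to exist, in time $O(k(n+m))$.*

*Proof.* A backward search from $\mathbf Y$ that avoids $\mathbf X$, followed by inspecting the edges at $\mathbf X$, finds the second nodes of all proper possibly causal paths. Their possible descendants form $\mathbf F_{\mathcal P}$.

Fix one member $\mathcal M$. If $\mathbf I$ meets $\mathbf F_{\mathcal P}$, reject. Otherwise use lines 1–4 of FINDMINADJ to find a minimal set $\mathbf Z$ that satisfies the CBC in $\mathcal M$ and lies between $\mathbf I$ and $\mathbf R\setminus\mathbf F_{\mathcal P}$. Reject if there is none.

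For each $X\in\mathbf X$, check that $\mathbf Z$ satisfies the CBC in $\mathcal M_X$. Then check by Lemma 3.2 that the first edges out of $X$ are visible in $\mathcal M_X$. This takes linear time per exposure. Return $\mathbf Z$ if all checks succeed, and reject otherwise.

If all checks succeed, then $\mathcal P$ is amenable by Lemma 6.1, and hence so is $\mathcal M$. By Theorem 2.2 and (P5), $\mathbf Z$ is an adjustment set for $\mathcal P$. It is minimal because every adjustment set for $\mathcal P$ satisfies the CBC in $\mathcal M$.

Conversely, suppose $\mathcal P$ has an adjustment set between $\mathbf I$ and $\mathbf R$. Then $\mathcal P$ is amenable and some $\mathbf Z$ is found. By Theorem 2.2 and (P5), $\mathbf Z$ is an adjustment set in every member, so all checks succeed. □

## 7 CONCLUSIONS AND DISCUSSION

For a fixed number of exposures, the linear-time adjustment result of [16] holds without the amenability assumption, in both MAGs and PAGs. Within the scan model this could not have been obtained from a better amenability test, since that test needs $n^{1-o(1)}$ scans in MAGs with one exposure. For $k$ exposures, the number of scans needed for adjustment in MAGs is $k$ up to a logarithmic factor.

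The scan bounds are not time bounds for arbitrary algorithms, which may, for example, use fast matrix multiplication. For such algorithms we have proved reductions, and Theorem 4.2 shows that linear-time adjustment in all MAGs is possible exactly if CONTAINMENT has a linear-time algorithm. We leave open whether the logarithmic gap in Theorem 5.3 can be closed for $k\ll n$, and whether the lower bounds extend to PAGs, whose edge marks already carry some information about visibility.
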